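# One-Sided Wavelet Approaches to Inverse Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A function $f$ is to be recovered from $n$ equally spaced noisy values of $Kf$, where the linear operator $K$ raises Besov smoothness by exactly $\alpha>0$, as integration does. For Gaussian errors, Abramovich & Silverman showed that wavelet thresholding comes within a factor $\log n$ of the minimax risk over a range of Besov balls. Johnstone & Paul later attained the exact order in the Gaussian sequence model.

We construct a modified vaguelette–wavelet estimator that attains the exact minimax order, without knowledge of the ball, under two further demands. First, the errors need only be martingale differences with a known bound on a conditional moment of known order $\nu\in(1,2]$. The Gaussian rates are retained when $\nu=2$, and the worst-case rates over this error class are determined when $\nu<2$. Secondly, if $K$ is causal and the signal starts from rest, the estimator works in real time. Withholding the latest data for a time $h$ adds a term of order $h^{2s'}$ to the risk, where $s'=s-(1/p-1/2)_+$, and this is optimal. The results cover balls of $B^s_{p,q}$ with $p,q\ge1$ and $\max(0,1/p-1/2,1/p-\alpha)<s<L-\alpha$, where $L$ is the order of the splines used.

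*Some key words:* Adaptive estimation; Besov space; Derivative estimation; Heavy tails; Martingale differences; Minimax risk; Real-time estimation; Vaguelettes.

## 1 Introduction

Many quantities of scientific interest can be measured only after they have been accumulated or smoothed. The data then take the form

$$y_i=(Kf)(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $K$ is a known linear operator and $f$ is the function sought. The basic example is the estimation of a derivative, for which $K$ is integration.

Donoho (1995) treated such problems by the wavelet–vaguelette decomposition. Abramovich & Silverman (1998) introduced the vaguelette–wavelet decomposition, which thresholds an expansion of $Kf$ and then applies $K^{-1}$. Their main theorem concerns a homogeneous operator of index $\alpha$ and independent $N(0,\sigma^2)$ errors. It states that, with threshold $\sigma\{2(1+2\alpha)\log n\}^{1/2}$, both methods are *near-minimax*, meaning within a multiple of $\log n$ of the minimax risk, on balls of $B^s_{p,q}$ with $p,q\ge1$ and

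$$\max\{1/p,\ (2\alpha+1)(1/p-1/2)\}<s<\tau .\tag{2}$$

Here $\tau$ is set by the regularity of the wavelets. Johnstone & Paul (2014) removed the logarithmic loss and widened the range, working in the Gaussian sequence model.

These results rely on Gaussian tails, and inversion greatly magnifies any outlier that passes a fine-scale threshold. The estimate of $f(t)$ also uses observations made after time $t$. Neither feature suits a problem such as reporting the current rate of growth of a price series.

We show that both can be dispensed with. Suppose that the errors are martingale differences whose conditional variances have a known bound. Then a modified vaguelette–wavelet estimator attains the Gaussian minimax order, with no logarithmic loss, on a range of balls containing (2). If $K$ is causal and the signal starts from rest, it does so using past data only. The same theorem gives the exact order of the minimax risk when only a moment of order $\nu\in(1,2)$ is bounded, and when the data arrive with a lag. All results are proved for the sampled model (1) itself.

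Section 2 reviews earlier methods and defines the estimator. Section 3 derives bounds on its coefficients and their errors. The main theorem is stated and proved in Section 4, where we also show that two natural relaxations of the error assumption are impossible. Section 5 gives conclusions.

## 2 A one-sided approach to statistical linear inverse problems

### 2.1 Earlier methods

Data-driven and block thresholds for inverse problems were studied by Johnstone (1999) and Cai (2002). The closest result to ours is Theorem 3.1 of Johnstone & Paul (2014). Their penalized estimator adaptively attains the exact order in the dense, critical and sparse zones of the Besov scale. It assumes Gaussian noise and processes whole resolution levels at once. For direct Gaussian observations, even the minimax constant can be attained adaptively (Zhang, 2005).

Non-Gaussian errors in direct wavelet regression were considered by Delyon & Juditsky (1996), who truncate the observations, and by Averkamp & Houdré (2005). Donoho & Yu (2000) and Brown, Cai & Zhou (2008) replace local means by local medians.

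For real-time estimation, Chow, Khasminskii & Liptser (1997) track a signal and its derivatives in Gaussian noise when the smoothness is known and spatially homogeneous. Baby & Wang (2019) forecast a directly observed sequence of bounded variation at the optimal rate up to logarithmic factors. We know of no earlier exact-order adaptive result for inverse problems over the Besov scale, either in real time or under a conditional moment bound of order at most two.

Several ingredients of our construction are borrowed.

* The decomposition is a one-sided form of the pyramid of Burt & Adelson (1983), built from spline quasi-interpolants as in DeVore & Popov (1988).
* The deviation bound for a clipped mean is of the type used by Bubeck, Cesa-Bianchi & Lugosi (2013).
* Combining confidence levels by intersecting intervals follows Devroye et al. (2016), as does the use of rare large values in lower bounds.
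* Rank-dependent thresholds come from false discovery rate estimation (Abramovich et al., 2006). A step-up rule applied to the data seen so far appears in online testing (Fischer, Xu & Ramdas, 2024).

### 2.2 Errors and operators

Let $n=2^J$. For $1<\nu\le2$ and $\sigma>0$, let $\mathcal E(\nu,\sigma)$ be the set of joint error laws satisfying

$$E(\varepsilon_i\mid\varepsilon_1,\dots,\varepsilon_{i-1})=0,\qquad E(|\varepsilon_i|^\nu\mid\varepsilon_1,\dots,\varepsilon_{i-1})\le\sigma^\nu .$$

The errors need not be independent, symmetric or identically distributed. We take $\nu$ and $\sigma$ as known, and put

$$\beta=1-1/\nu\in(0,1/2].$$

Either of two boundary conventions may be used.

* **(P)** Functions have period one, and $B^s_{p,q}$ is the periodic Besov space. This is the convention of Abramovich & Silverman.
* **(Z)** Functions start from rest. The space $B^s_{p,q}$ consists of the restrictions to $(-\infty,1]$ of those members of $B^s_{p,q}(\mathbb R)$ that vanish on $(-\infty,0)$, with the quotient norm.

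Write $H^\alpha=B^\alpha_{2,2}$. We say that $K$ has *index* $\alpha>0$ if it is an isomorphism

$$L_2[0,1]\to H^\alpha\qquad\text{and}\qquad B^s_{p,q}\to B^{s+\alpha}_{p,q}\tag{3}$$

for $1\le p,q\le\infty$ and $s>(1/p-1/2)_+$. These correspond to the Riesz property and the mapping property used by Abramovich & Silverman for their vaguelette–wavelet estimator.

Under (P), condition (3) holds for the homogeneous operators. Their Fourier multipliers are nonzero multiples of $|k|^{-\alpha}$ on each half-line, and we let them preserve constants.

Under (Z), call $K$ *causal* if, for every $t$, $f$ vanishes on $[0,t]$ exactly when $Kf$ does. The main example is integration of any positive order,

$$(Kf)(t)=\Gamma(\alpha)^{-1}\int_0^t(t-x)^{\alpha-1}f(x)\,dx .$$

To verify (3) for this operator, conjugate it by multiplication by $e^t$. The result is convolution with symbol $(1+i\xi)^{-\alpha}$, which is an isomorphism between the corresponding spaces on $\mathbb R$. It and its inverse have kernels supported on $[0,\infty)$, so both act on the spaces in (Z).

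### 2.3 A one-sided spline decomposition

Fix an integer $L>\alpha+1$. Let $\phi$ be the cardinal B-spline of degree $L-1$, supported on $[0,L]$, and put $\phi_{jk}(t)=\phi(2^jt-k)$. Then

$$\phi(t)=\sum_{l=0}^La_l\,\phi(2t-l),\qquad a_l=2^{1-L}\binom Ll .$$

Whenever a level $j$ is under discussion, write $N=2^j$ and $M=n/N$.

Let $g$ be continuous. For $0\le j\le J$, let $\mu_{jk}$ be the mean of the $M$ values $g(i/n)$ with $i/n$ in the *bin* $((k-1)/N,\,k/N]$. For $j>J$, put $\mu_{jk}=g(k/N)$. Define

$$c_{jk}=\sum_{l=1}^Lw_{jl}\,\mu_{j,k-l},\qquad Q_jg=\sum_kc_{jk}\phi_{jk},\tag{4}$$

with weights chosen so that $Q_j$ reproduces polynomials of degree less than $L$.

Such weights exist, and they satisfy $\sum_l|w_{jl}|\le W$ for a constant $W$ depending only on $L$. To see this, take $1/N$ as the unit of length. For a polynomial $P$ of degree less than $L$, let $\mathsf AP(t)$ be the mean of $P(t-i/M)$ over $0\le i<M$, with $\mathsf A$ the identity if $j>J$. Let $\mathsf BP=\sum_kP(k)\phi(\cdot-k)$. Both maps send such polynomials to polynomials with the same degree and leading coefficient, and both commute with integer shifts. The matrix of $\mathsf A$ is unit triangular and bounded uniformly in $M$, so its inverse is also uniformly bounded. The coefficient needed in (4) is the value at $k$ of $\mathsf B^{-1}\mathsf A^{-1}(\mathsf AP)$. Finally, $\mathsf AP$ is recovered by Lagrange interpolation from its values $\mu_{j,k-1},\dots,\mu_{j,k-L}$.

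With $c_{-1,l}=0$, set

$$d_{jk}=c_{jk}-\sum_la_{k-2l}\,c_{j-1,l},\tag{5}$$

so that $Q_jg-Q_{j-1}g=\sum_kd_{jk}\phi_{jk}$. For $j\ge1$ the functional $d_{jk}$ annihilates polynomials of degree less than $L$. It depends only on the values of $g$ in

$$I_{jk}=[(k-3L-2)/N,\ (k-1)/N],$$

an interval that ends a time $1/N$ before the support of $\phi_{jk}$ begins.

The operators $Q_j$ are local, uniformly bounded and reproduce constants. Hence $Q_jg\to g$ uniformly, and on $[0,1]$

$$g=\sum_{j\ge0}\sum_{k=0}^{N-1}d_{jk}\phi_{jk}.\tag{6}$$

Under (P) the $\phi_{jk}$ in (6) are periodized. Under (Z) the omitted terms vanish on $[0,1]$.

### 2.4 The estimator

Choose a lag $h\in[0,1]$, taking $h=0$ if none is required. Let $J_h$ be the largest $j$ for which $2^j\le\min\{n/(\log n)^2,\,1/h\}$. For $0\le j\le J_h$ and $1\le u\le N$, define

$$x_{ju}=2+\log(N/u)+(2\alpha+4)u^{-1/2}\log n,$$

$$T_{ju}=\sigma(M/x_{ju})^{1/\nu},\qquad e_{ju}=6\sigma(x_{ju}/M)^\beta,\qquad\lambda_{ju}=8WL\,e_{ju}.\tag{7}$$

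As $u$ increases, $x_{ju}$ decreases and $u^{1/2}x_{ju}$ increases. Since $\beta\le1/2$, it follows that

$$\lambda_{ju}^2\le\lambda_{jv}^2\le(u/v)^{1/2}\lambda_{ju}^2\qquad(1\le v\le u\le N),\tag{8}$$

and the same holds for $e_{ju}$. The estimator has three steps.

*Step 1: robust bin means.* For each bin at level $j$ and each $v\in\{1,2,4,\dots,N\}$, clip the observations to $[-T_{jv},T_{jv}]$ and average them. Form the closed interval with this centre and half-width $e_{jv}$. Intersect these intervals in the order $v=1,2,4,\dots$ for as long as the intersection is nonempty. Let $\hat\mu_{jk}$ be the midpoint of the last nonempty intersection. Extend to $k\le0$ periodically under (P), and by zero under (Z). Substitution in (4) and (5) gives empirical coefficients $\tilde d_{jk}$.

*Step 2: running thresholds.* Let $\hat u_{jk}$ be the largest $u\in\{1,\dots,N\}$ such that

$$\#\{0\le l\le k:\ |\tilde d_{jl}|>2\lambda_{ju}\}\ge2u-1 .\tag{9}$$

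If there is none, put $\hat u_{jk}=0$, with $\lambda_{j0}=\infty$. Set $\hat d_{jk}=\tilde d_{jk}$ if $|\tilde d_{jk}|>2\lambda_{j,\hat u_{jk}}$, and $\hat d_{jk}=0$ otherwise.

*Step 3: inversion.* Put

$$\hat f_h=\sum_{j=0}^{J_h}\sum_{k=0}^{N-1}\hat d_{jk}\,K^{-1}\phi_{jk}.\tag{10}$$

We say that an estimator has *lag* $h$ if, for every $t$, its restriction to $[0,t]$ is determined by the $y_i$ with $i/n\le t-h$. Lag zero means estimation in real time.

If $K$ is causal, then $\hat f_h$ has lag $h$. Indeed, only terms with $k/N<t$ contribute to (10) on $[0,t]$. Each such $\hat d_{jk}$ uses data no later than $(k-1)/N<t-h$.

## 3 Derivation of error bounds

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, $h$, the level, the error law or the particular function. The symbol $\asymp$ denotes such inequalities in both directions. For a vector $z$, let $|z|_{(u)}$ be its $u$th largest absolute entry. Put $d_j=(d_{jk})_{0\le k<N}$.

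The first lemma takes the place of the usual wavelet norm equivalences.

**Lemma 1.** *(a) If $1/p<\gamma<L$ and $g\in B^\gamma_{p,q}$, then*

$$\big\|\big(2^{j(\gamma-1/p)}\|d_j\|_p\big)_{j\ge0}\big\|_q\lesssim\|g\|_{B^\gamma_{p,q}}.$$

*(b) For any array $z_{jk}$, with $j\ge0$ and $0\le k<2^j$,*

$$\Big\|\sum_{j,k}z_{jk}\phi_{jk}\Big\|_{H^\alpha}^2\lesssim\sum_j2^{j(2\alpha-1)}\|z_j\|_2^2 .$$

*Proof.* (a) By extension under (Z), or a smooth cut-off under (P), we may suppose that $g\in B^\gamma_{p,q}(\mathbb R)$. Expand $g=\sum_{i\ge0}g_i$ by levels in compactly supported orthogonal wavelets of class $C^L$, including the scaling functions in $g_0$. Let $z_i$ be the coefficients of $g_i$ when the wavelets are normalized in the supremum norm. The $\ell_q$ norm of $2^{i(\gamma-1/p)}\|z_i\|_p$ is equivalent to the Besov norm of $g$ (Meyer, 1992).

If $i\ge j$, then $|d_{jk}(g_i)|$ is at most a constant times the largest coefficient of a level-$i$ wavelet meeting $I_{jk}$. Each wavelet meets boundedly many of these intervals, so $\|d_j(g_i)\|_p\lesssim\|z_i\|_p$. If $i<j$, Taylor's theorem gives an extra factor $2^{(i-j)L}$, and each wavelet meets $O(2^{j-i})$ intervals. Hence

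$$\|d_j\|_p\lesssim\sum_{i\ge j}\|z_i\|_p+\sum_{i<j}2^{(i-j)(L-1/p)}\|z_i\|_p .$$

Since $0<\gamma-1/p<L-1/p$, Young's convolution inequality gives (a).

(b) Work on the line or the circle as appropriate, and let $U_j=\sum_kz_{jk}\phi_{jk}$. Bounded overlap of the supports gives

$$\|U_j\|_{H^\gamma}\lesssim2^{j(\gamma-1/2)}\|z_j\|_2$$

for $\gamma=0$ and $\gamma=L-1$, and therefore for intermediate $\gamma$. Let $\eta=\min(\alpha,L-1-\alpha)>0$. For $i\le j$,

$$|\langle U_i,U_j\rangle_{H^\alpha}|\le\|U_i\|_{H^{\alpha+\eta}}\|U_j\|_{H^{\alpha-\eta}}\lesssim2^{-\eta(j-i)}\,2^{i(\alpha-1/2)}\|z_i\|_2\,2^{j(\alpha-1/2)}\|z_j\|_2 .$$

Summation over $i$ and $j$ proves (b). ∎

The second lemma is the only place in the upper bound where the error assumption is used.

**Lemma 2.** *Let $g=Kf$ be continuous, with $\|g\|_\infty\le T_{j1}/2$ for all $j\le J_h$. Under any law in $\mathcal E(\nu,\sigma)$, with probability at least $1-(J+1)^2n^{-2\alpha-4}$,*

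$$|\tilde d_j-d_j|_{(u)}\le\lambda_{ju}\qquad(0\le j\le J_h,\ 1\le u\le2^j).\tag{11}$$

*Proof.* Fix $j$ and a power of two $v\le N$, and write $x=x_{jv}$ and $T=T_{jv}\ge T_{j1}$. Let $\xi_i$ be the clipped value of $y_i$ minus $g(i/n)$. Then

$$|\xi_i|\le\min(|\varepsilon_i|,2T),\qquad|\xi_i-\varepsilon_i|\le|\varepsilon_i|\,1\{|\varepsilon_i|>T/2\}.$$

Write $E_{i-1}$ for expectation given the past. It follows that

$$|E_{i-1}\,\xi_i/(2T)|\le(\sigma/T)^\nu=x/M,\qquad E_{i-1}\{\xi_i/(2T)\}^2\le x/M .$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $E_{i-1}\exp\{\pm\xi_i/(2T)\}\le e^{2x/M}$.

Iterate this bound over the $M$ points of a bin and apply Markov's inequality. Given everything before the bin, the probability that $|M^{-1}\sum\xi_i|$ exceeds $6Tx/M=e_{jv}$ is at most $2e^{-x}$. This is the event that the interval with index $v$ misses $\mu_{jk}$. By successive conditioning, the probability that it occurs in at least $v$ bins is at most

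$$\binom Nv(2e^{-x})^v\le\Big(\frac{2eN}{v}\,e^{-x}\Big)^v\le n^{-2\alpha-4}.$$

There are at most $(J+1)^2$ pairs $(j,v)$. We show that (11) holds when every pair has fewer than $v$ misses.

Given $u\le N$, let $v$ be the largest power of two with $2v-1\le u$, so that $u/4<v\le u$. At most $2v-2<u$ bins have a miss at some index not exceeding $v$. In every other bin the intersection in Step 1 continues at least to index $v$, so $|\hat\mu_{jk}-\mu_{jk}|\le2e_{jv}$. By (8),

$$|\hat\mu_j-\mu_j|_{(u)}\le4e_{ju}.\tag{12}$$

The even-indexed and the odd-indexed $a_l$ each sum to one. Thus $|\tilde d_{jk}-d_{jk}|$ is at most $2W$ times the largest error in the bins that it involves. A bin at level $j$ enters at most $L$ of the coefficients at level $j$, and a bin at level $j-1$ enters at most $3L$.

Apply (12) at both levels with rank $u'=\lceil u/(4L)\rceil$, omitting the coarser level when $j=0$. Note that $e_{j-1,u'}\le e_{ju'}$. Apart from at most $4L(u'-1)<u$ coefficients, the error is at most

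$$8We_{ju'}\le8W(4L)^{1/4}e_{ju}\le\lambda_{ju}.\qquad∎$$

The third lemma is deterministic. It gives an oracle inequality for Step 2, although each decision there is made without seeing later coefficients.

**Lemma 3.** *If (11) holds at level $j$, then*

$$\|\hat d_j-d_j\|_2^2\le31\,S_j,\qquad S_j=\sum_{u=1}^N\min\big(|d_j|_{(u)}^2,\ \lambda_{ju}^2\big).$$

*Proof.* Drop the subscript $j$. For each $u$, at most $u-1$ coefficients have error greater than $\lambda_u$.

Consider first the discarded coefficients. Among the indices with $|\tilde d_k|>2\lambda_u$, the $(2u-1)$th and all later ones have $\hat u_k\ge u$, and so are retained. At most $2u-2$ of these indices are therefore discarded. Consequently at most $3u-3$ discarded indices have $|d_k|>3\lambda_u$. The $v$th largest discarded $|d_k|$ is thus at most $\min(|d|_{(u)},3\lambda_u)$, where $u=\lceil v/3\rceil$. The discarded coefficients contribute at most $27S$.

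Now let $u=\hat u_{N-1}$, which is the largest of the $\hat u_k$. If $u=0$, nothing is retained. Otherwise every retained coefficient has $|\tilde d_k|>2\lambda_u$. There are at most $2u$ such coefficients, for otherwise (9) would hold with $u+1$ in place of $u$. By (11) and (8), they contribute at most

$$2\sum_{v\le u}\lambda_v^2\le4u\lambda_u^2 .$$

At least $2u-1$ indices have $|\tilde d_k|>2\lambda_u$, so at least $u$ have $|d_k|>\lambda_u$. Hence $S\ge u\lambda_u^2$, and the retained coefficients contribute at most $4S$. ∎

## 4 Theoretical results

### 4.1 Notation and assumptions

Let $\mathcal F$ be the ball of radius $C_0>0$ in $B^s_{p,q}$, where $1\le p,q\le\infty$ and

$$\max(0,\ 1/p-1/2,\ 1/p-\alpha)<s<L-\alpha .\tag{13}$$

The lower limit makes $\mathcal F$ compact in $L_2$ and $Kf$ continuous. When $L\ge\tau+\alpha$, the range (13) contains (2). Define

$$s'=s-(1/p-1/2)_+,\qquad\zeta=s+\alpha+\beta,\qquad r_1=\frac{2s\beta}{\zeta}.$$

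For $p<2$, define also

$$r_2=\frac{2s'\beta}{\zeta-1/p},\qquad\Delta=ps-(2-p)(\alpha+\beta).$$

The difference $r_2-r_1$ has the sign of $\Delta$, and $r_1=r_2=\beta(2-p)$ when $\Delta=0$. Put

$$\rho_n=\begin{cases}n^{-r_1}&\text{if }p\ge2,\text{ or }p<2\text{ and }\Delta>0\quad\text{(dense)},\\[2pt](n^{-1}\log n)^{r_2}(\log n)^{(1-p/q)_+}&\text{if }p<2\text{ and }\Delta=0\quad\text{(critical)},\\[2pt](n^{-1}\log n)^{r_2}&\text{if }p<2\text{ and }\Delta<0\quad\text{(sparse)}.\end{cases}$$

For $\nu=2$ these are the Gaussian rates of Johnstone & Paul (2014). The maximum risk of an estimator is

$$R_n(\hat f)=\sup_{f\in\mathcal F}\ \sup_{\mathcal E(\nu,\sigma)}E\int_0^1(\hat f-f)^2 .$$

Let $R_n^*$ be its infimum over all estimators, and $R^*_{n,h}$ its infimum over estimators with lag $h$. The estimators in both infima may depend on $\mathcal F$.

### 4.2 Exact minimax orders for Besov balls

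The estimator (10) does not depend on $s$, $p$, $q$ or $C_0$.

**Theorem 1.** *Let $K$ have index $\alpha>0$ in the sense of (3). Let $L>\alpha+1$, $1<\nu\le2$ and $\sigma>0$. For every ball $\mathcal F$ satisfying (13), the following hold for all sufficiently large $n=2^J$.*

*(a) Under either boundary convention,*

$$R_n(\hat f_0)\asymp R_n^*\asymp\rho_n .$$

*The lower bound holds already for independent errors, not necessarily identically distributed. When $\nu=2$ it holds for independent $N(0,\sigma^2)$ errors.*

*(b) Under (Z), if $K$ is causal, then $\hat f_h$ has lag $h$ and, uniformly in $0\le h\le1$,*

$$R_n(\hat f_h)\asymp R_{n,h}^*\asymp\rho_n+h^{2s'} .$$

In the Gaussian model of Abramovich & Silverman, part (a) with $\nu=2$ replaces their factor $\log n$ by a constant. The same risk bound holds for every martingale difference sequence with conditional variances at most $\sigma^2$. Part (b) shows that working in real time costs at most a constant factor. A lag leaves the order unchanged exactly when $h=O(\rho_n^{1/(2s')})$.

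For example, let $K$ be integration under (Z), take $L\ge3$, and let $f$ range over a ball of functions of bounded variation. This class lies between balls of $B^1_{1,1}$ and $B^1_{1,\infty}$, and falls outside (2). Its minimax risk at lag $h$ has order

$$(n^{-1}\log n)^{(\nu-1)/(2\nu-1)}+h .$$

### 4.3 Proof

#### 4.3.1 Reduction to sequence space

Let $f\in\mathcal F$ and $g=Kf$. By (3) and Lemma 1(a),

$$\|d_j\|_p\le b_jN^{-(s+\alpha-1/p)},\qquad\|(b_j)\|_q\lesssim1 .\tag{14}$$

Comparison of the $\ell_p$ and $\ell_2$ norms gives

$$N^{2\alpha-1}\|d_j\|_2^2\lesssim N^{-2s'}.\tag{15}$$

In particular, (6) converges in $H^\alpha$.

Since $s+\alpha>1/p$, we have $\|g\|_\infty\lesssim1$. On the other hand $T_{j1}\gtrsim(\log n)^{1/\nu}$ for $j\le J_h$. Lemma 2 therefore applies once $n$ is large, uniformly in $f$ and $h$. On the event (11), condition (3) and Lemmas 1(b) and 3 give

$$\|\hat f_h-f\|_2^2\lesssim\sum_{j\le J_h}V_j+h^{2s'}+\{n^{-1}(\log n)^2\}^{2s'},\qquad V_j=N^{2\alpha-1}S_j .\tag{16}$$

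The last term is $o(\rho_n)$. Indeed $r_1<2s'$ when $p\ge2$, and $\min(r_1,r_2)\le r_2<2s'$ when $p<2$.

Whatever the data, $|\hat\mu_{jk}|\le T_{j1}+e_{j1}\lesssim n$. Hence $\|\hat f_h-f\|_2^2\lesssim n^{2\alpha+2}$ by Lemma 1(b). The complement of (11) thus contributes $O\{n^{-2}(\log n)^2\}$ to the risk. This is $o(\rho_n)$, because $\rho_n\ge n^{-r_1}$ and $r_1<1$. For the upper bounds it remains to prove that $\sum_jV_j\lesssim\rho_n$.

#### 4.3.2 The maximum risk in sequence space

Put

$$N_1=n^{\beta/\zeta},\qquad N_2=(n/\log n)^{\beta/(\zeta-1/p)} .$$

By (15), $V_j\lesssim N^{-2s'}$ at every level. When $p<2$, splitting $S_j$ at any rank $u$ and using (8) gives

$$S_j\le4(u-1)\lambda_{ju}^2+\lambda_{ju}^{2-p}\|d_j\|_p^p .\tag{17}$$

*The dense case.* By (8), $S_j\le2N\lambda_{jN}^2$. Therefore

$$V_j\lesssim n^{-2\beta}\{N^{2\alpha+2\beta}+N^{2\alpha+\beta}(\log n)^{2\beta}\}.$$

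Since $N_1$ is a positive power of $n$, the levels with $N\le N_1$ contribute $O(n^{-2\beta}N_1^{2\alpha+2\beta})=O(n^{-r_1})$. If $p\ge2$, the remaining levels contribute $O(N_1^{-2s})=O(n^{-r_1})$.

Suppose that $p<2$ and $\Delta>0$. For $N>N_1$, write $t=N/N_1$ and take $u=\lceil Nt^{-2\alpha-2}\rceil$. The function $u^{1/2}\{2+\log(N/u)\}$ is increasing on $[1,N]$, and $\log n\lesssim\log N$. Hence

$$u^{-1/2}\log n\lesssim2+\log(N/u),\qquad x_{ju}\lesssim1+\log t .$$

Substitution of (14) in (17) yields

$$V_j\lesssim(1+\log t)\big\{n^{-2\beta}N^{2\alpha+2\beta}t^{-2\alpha-2}+n^{-\beta(2-p)}N^{-\Delta}\big\}=n^{-r_1}(1+\log t)\,(t^{2\beta-2}+t^{-\Delta}).$$

As $t$ doubles from one level to the next, these terms sum to $O(n^{-r_1})$.

*The sparse and critical cases.* Taking $u=1$ in (17) gives

$$V_j\lesssim b_j^p\,(n^{-1}\log n)^{\beta(2-p)}N^{-\Delta}=b_j^p\,N_2^{-2s'}(N/N_2)^{-\Delta}.$$

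If $\Delta<0$, the sum over $N\le N_2$ is $O(N_2^{-2s'})$. If $\Delta=0$, there are $O(\log n)$ terms, and Hölder's inequality bounds their sum by a multiple of $N_2^{-2s'}(\log n)^{(1-p/q)_+}$. In both cases the levels with $N>N_2$ contribute $O(N_2^{-2s'})$. Since $N_2^{-2s'}=(n^{-1}\log n)^{r_2}$, the upper bounds in (a) and (b) follow.

#### 4.3.3 The lower bound for unrestricted estimators

Let $\psi$ be an orthonormal mother wavelet of class $C^L$, supported in $[0,D]$ for an integer $D$. A *slot* at level $j$ is an interval $(k/N,(k+D)/N]\subset[0,1]$. It carries the function $\psi(Nt-k)$ and, if $N\le n$, contains $DM$ design points.

Consider finite sums $g=\sum z_{jk}\psi(2^jt-k)$ over slots, and put $f=K^{-1}g$. For any estimator, let $\hat z_{jk}=2^j\int(K\hat f)(t)\,\psi(2^jt-k)\,dt$. By (3) and the wavelet characterization of Besov spaces,

$$\|f\|_{B^s_{p,q}}\lesssim\big\|\big(N^{s+\alpha-1/p}\|z_j\|_p\big)_j\big\|_q,\qquad\|\hat f-f\|_2^2\gtrsim\sum_{j,k}N^{2\alpha-1}(\hat z_{jk}-z_{jk})^2 .\tag{18}$$

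A *block* is a run of $m$ adjacent disjoint slots at one level. On a block, let $g$ be zero with probability $1/2$. Otherwise choose one slot uniformly and give it the coefficient

$$z=c\,\sigma\{M^{-1}\log(1+m)\}^\beta,\tag{19}$$

where $c>0$ is a small constant.

To specify the errors, put $a=z\|\psi\|_\infty$, $\omega=(2a/\sigma)^{1/\beta}$ and $T=a/\omega$. In every application below $\omega\to0$. Given $g$, let the observations in the block be independent, with

$$P(y_i=\pm T)=\frac\omega2\pm\frac{g(i/n)}{2T},\qquad P(y_i=0)=1-\omega .$$

Then $Ey_i=g(i/n)$, and the error has $L_\nu$ norm at most $2\omega^{1/\nu}T=\sigma$, as required.

Under $g=0$, the likelihood ratio for one occupied slot has second moment

$$\prod_i\Big\{1+\frac{g(i/n)^2}{\omega T^2}\Big\}\le e^{DM\omega}\le1+m,$$

provided that $c$ is small. If instead $\nu=2$ and the errors are Gaussian, the second moment is at most $\exp(DMa^2/\sigma^2)\le e^{DM\omega}$, so the same bound holds.

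The likelihood ratios of different slots are independent under $g=0$. The mixture over slots therefore has $\chi^2$ divergence at most one from the null law, and total variation distance at most $1/2$. Consider the test that rejects $g=0$ when the sum of $\hat z_{jk}^2$ over the block exceeds $z^2/4$. It errs with prior probability at least $1/4$, and each error entails squared coefficient loss at least $z^2/4$. The Bayes risk for the coefficients of the block is thus at least $z^2/16$.

Now use $u_j$ blocks at level $j$, with common amplitude $z_{(j)}$ given by (19). Make all blocks disjoint and independent, and give the errors outside them any fixed admissible independent law. Data outside a block carry no information about it. By (18),

$$R_n^*\gtrsim\sum_ju_jN^{2\alpha-1}z_{(j)}^2 .\tag{20}$$

This requires that the blocks fit in $[0,1]$ and that the sequence $N^{s+\alpha-1/p}u_j^{1/p}z_{(j)}$ have $\ell_q$ norm $O(c)$. A sufficiently small $c$ then places the prior on $\mathcal F$.

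*The dense case.* Use one level with $N\asymp N_1$, $m=1$ and $u_j=\lfloor N/D\rfloor$. Then $z_{(j)}\asymp cN^{-s-\alpha}$. The norm condition holds, and (20) has order $n^{-r_1}$.

*The sparse case, and the critical case with $q\le p$.* Use one level with $N\asymp N_2$, $m=\lfloor N/D\rfloor$ and $u_j=1$. Then $z_{(j)}\asymp cN^{-(s+\alpha-1/p)}$. The norm condition holds, and (20) has order $N_2^{-2s'}=\rho_n$.

*The critical case with $q>p$.* Use the $H\asymp\log n$ levels satisfying $N_1^{2/3}N_2^{1/3}\le N\le N_1^{1/3}N_2^{2/3}$, and put

$$u_j=\lfloor H^{-p/q}(N_2/N)^{p\zeta-1}\rfloor .$$

These numbers tend to infinity uniformly in $j$. Since $N_2^{p\zeta-1}\le N_1^{p\zeta}$, we also have

$$u_j/N\le(N_1/N)^{p\zeta}\le n^{-\eta}$$

for some $\eta>0$. Take $m=\lfloor n^{\eta/2}\rfloor$ and lay the blocks end to end, coarsest first. Their total length is $O(Hn^{-\eta/2})$, so they fit.

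Here $z_{(j)}\asymp c(Nn^{-1}\log n)^\beta$. Each term in the norm condition therefore has order $cH^{-1/q}$. Because $\Delta=0$, each term in (20) has order $H^{-p/q}(n^{-1}\log n)^{\beta(2-p)}$. Their sum has order $\rho_n$. This completes the proof of (a).

#### 4.3.4 The lower bound for a given lag

Since $R^*_{n,h}\ge R_n^*$, it remains to show that $R^*_{n,h}\gtrsim h^{2s'}$ for $0<h\le1$. Choose the smallest $N=2^j$ with $D/N\le h$. This time we place the wavelets in $f$ rather than in $Kf$.

If $p<2$, use one slot with coefficient $\pm cN^{1/p-s}$. If $p\ge2$, use $\lfloor N/D\rfloor$ disjoint slots with coefficients $\pm cN^{-s}$. Take the signs to be independent and symmetric, and fix any admissible error law. For small $c$ we have $f\in\mathcal F$, and $\|f\|_2^2\asymp h^{2s'}$.

A slot has length at most $h$. On a slot, an estimator with lag $h$ therefore uses only observations made no later than its left endpoint. By causality, these are independent of the sign in that slot. The Bayes risk is thus at least $\|f\|_2^2$. This completes the proof of Theorem 1. ∎

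### 4.4 Comparative remarks

Some change to the original vaguelette–wavelet estimator is necessary. Take $f=0$, compactly supported wavelets, and independent Student errors with three degrees of freedom. Each of the $n/2$ finest coefficients exceeds the universal threshold by at least one with probability of order $(\log n)^{-3/2}$. Each such coefficient contributes at least a multiple of $n^{2\alpha-1}$ to the loss. The risk therefore diverges, although the variance is finite.

Some initial condition is also needed in part (b). Under integration of order $\alpha$ with Gaussian errors, the constants $f=\pm c$ cannot be distinguished before a time of order $n^{-1/(2\alpha+1)}$. A real-time estimator incurs at least that order of risk on any class containing both, however smooth its members are on $[0,1]$.

One might hope to weaken the martingale assumption to zero correlation. This is impossible when $p<2$.

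**Proposition 1.** *Let $K$ have index $\alpha$, and let $\mathcal F$ satisfy (13) with $p<2$. If the errors may have any law with mean zero and covariance matrix $\sigma^2I$, the minimax risk is at least a multiple of $n^{-s'/(s'+\alpha+1/2)}$.*

This is the rate of the best linear estimator in Gaussian noise (Donoho, 1995). It is slower, by a power of $n$, than $\rho_n$ with $\nu=2$.

*Proof.* Take $N\asymp n^{1/(2s'+2\alpha+1)}$ and $z=c\sigma Nn^{-1/2}$. Let $G$ have coefficient $\pm z$, with a symmetric random sign, in one slot chosen uniformly from $\lfloor N/D\rfloor$ disjoint slots. By (18), $K^{-1}G\in\mathcal F$ for small $c$.

Let $G'$ be an independent copy of $G$. The covariance matrix $\Sigma$ of its sampled values has operator norm $O(z^2n/N^2)$, which is at most $\sigma^2$ for small $c$. Take $f=K^{-1}G$, and let the errors be the sampled values of $G'$ plus an independent $N(0,\sigma^2I-\Sigma)$ vector.

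Even if $G+G'$ is revealed, symmetry shows that the posterior mean of $G$ is $(G+G')/2$. The Bayes risk is therefore at least

$$\tfrac12E\|K^{-1}G\|_2^2\gtrsim N^{2\alpha-1}z^2\asymp N^{-2s'}.\qquad∎$$

Nor can knowledge of $\nu$ be dropped in general.

**Proposition 2.** *Let $K$ have index $\alpha\ge1/2$, and let $1<\nu<2$. Suppose that an estimator is near-minimax under independent $N(0,\sigma^2)$ errors on the unit ball of $B^s_{1,1}$ for every $s\in(1/2,1)$. Then, for every $\eta>0$, its risk at $f=0$, maximized over $\mathcal E(\nu,2\sigma)$, exceeds $n^{-\eta}$ for all large $n$.*

*Proof.* Fix $s\in(1/2,1)$ and put $\gamma=s+\alpha-1>0$. Let $g=Kf$ occupy one slot, with $N\asymp n^{\beta/(\gamma+\beta)}$ and coefficient $z=c\sigma M^{-\beta}$. By (18), $f$ lies in the unit ball for small $c$, and

$$\|f\|_2^2\gtrsim n^{-2s'\beta/(\gamma+\beta)}\ge n^{-2s'} .$$

For Gaussian errors this ball is in the sparse zone. Theorem 1 gives its minimax order as $(n^{-1}\log n)^{s'/(\gamma+1/2)}$. Since $\beta<1/2$, this is smaller than $\|f\|_2^2$ by a power of $n$. Hence, under $f$, we have $\|\hat f\|_2>\|f\|_2/2$ with probability tending to one.

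Now replace each observation in the slot, independently with probability $\omega=1/(2DM)$, by $-g(i/n)(1-\omega)/\omega$. The resulting observations are independent and have mean zero. Their $L_\nu$ norms are at most

$$\sigma+z\|\psi\|_\infty(1+\omega^{-\beta})\le2\sigma$$

for small $c$. They are therefore admissible data for the zero function. With probability at least $1/2$ nothing is replaced, so the risk at zero is at least a multiple of $n^{-2s'}$. The result follows because $s'=s-1/2$ can be taken arbitrarily small. ∎

## 5 Conclusions

The adaptivity of vaguelette–wavelet estimation needs neither Gaussian errors nor, for a causal operator and a signal starting from rest, access to future observations. With robust bin means and running thresholds, the exact Gaussian order is attained under a bound on the conditional variance. Under a lower moment bound, or with delayed data, the same construction attains the slower order that is then optimal.

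The argument makes direct use of Abramovich & Silverman's idea of expanding $Kf$ rather than $f$. Each coefficient depends on a few disjoint bins of data even when $K^{-1}$ is nonlocal, and this is what makes the counting argument in Lemma 2 possible.

The results have some limits. They concern orders of magnitude, and the constants in (7) were chosen for ease of proof rather than for practical use. The smoothness is bounded above by the order of the splines. For $\nu<2$, the lower bound uses error laws that vary with the design point, so it does not describe the problem with identically distributed errors. The constant factor by which real-time estimation falls short of two-sided estimation remains to be determined.
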